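# A SHORT CONVERGENCE PROOF FOR SECANT APPROXIMATION METHODS IN SEPARABLE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Kao and Meyer showed that their two-segment secant method converges to the minimum value of a continuous separable convex function over the non-empty intersection of a box and a closed convex set. Their proof rests on continuity properties of the approximating objectives and feasible sets. We prove the same theorem, under the same hypotheses, by evaluating each approximating problem at one feasible point and taking a limit in the resulting scalar inequality. The argument also covers their fixed-step variant. For the basic method it gives an $O(1/j)$ bound on the objective error after $j$ iterations, each a complete contraction search, without differentiability or Lipschitz continuity.

## 1. Introduction

The subject of this note is the convex program

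$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in S\equiv C\cap[\ell,u]. \tag{1.1}$$

Here $\ell<u$ are vectors in $\mathbb R^n$, the set $C$ is closed and convex, $S$ is non-empty, and each $f_i$ is continuous and convex on $[\ell_i,u_i]$. These are the hypotheses of [Kao and Meyer (1979)] for the separable case, and they are in force throughout. Since $S$ is compact, the optimal value $z^{**}$ is attained.

The main theorem of that paper (its Theorem 3.3) concerns an algorithm that repeatedly minimizes piecewise-linear interpolants of $f$ over small boxes. It states that the objective values of the iterates decrease strictly to $z^{**}$ and that all accumulation points are optimal. We derive this from one short lemma, whose only tool is the position of a convex function of one variable relative to its secants. No result from the literature is used in the proofs.

Section 2 compares the argument with earlier ones, and Section 3 contains the entire proof. Section 4 extends it to the fixed-step algorithm and to a convergence rate, and Section 5 raises two questions. The Appendix proves the supplementary results.

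## 2. Earlier Convergence Arguments for Local Approximation Methods

Two-segment approximations go back to a heuristic of [Dantzig, et al (1958)]. [Meyer (1979)] used them to obtain solutions within a prescribed tolerance of optimality. Computational developments appear in [Meyer (1983)], and [Feijoo and Meyer (1988)] prove convergence of a related method for non-separable objectives that are differentiable and Lipschitz continuous.

The only earlier proof of the theorem known to us is that of [Kao and Meyer (1979)], abbreviated KM below. (We use the report version; of the journal version and the three papers of Meyer just cited we have consulted only the abstracts.) That proof assumes a non-optimal accumulation point and finds an improving subproblem there by means of optimality conditions (KM Lemma 3.1 and Theorems 3.1 and 3.2). It then transfers the improvement to nearby iterates. The transfer requires a four-case continuity lemma for the approximations (KM Lemma A.1) and semi-continuity results for the feasible sets (KM Lemma A.2 and Theorem A.1). For the basic algorithm with non-polyhedral $S$, a further modification is needed and is only indicated.

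Our proof dispenses with all of these steps, but it keeps one idea from KM. In their Theorem 3.1, the approximation is extended beyond its box and evaluated at an optimal solution of (1.1), which gives an error bound when the current point solves the subproblem. We observe that the same evaluation bounds the progress made from *every* feasible point.

The resulting recurrence is the familiar one for the method of [Frank and Wolfe (1956)]; see also [Dunn and Harshbarger (1978)]. Its derivation by contracting the feasible set toward the current point appears in [Nesterov (2018)], [Doikov and Nesterov (2020)], and [Richtárik and Tovmasyan (2026)]. Non-smooth models are treated in [Malitsky and Ochs (2019)] and [Tadinada, et al (2026)], under the assumption that the model error at distance $r$ is uniformly $o(r)$ or $O(r^2)$, respectively. Lemma 3.8 of the latter paper also evaluates a convex model at a minimizer, though with an error term that does not vanish with the step. Secant approximations need not satisfy either assumption, as an example in Section 3 shows. The contribution of this note is that the recurrence holds for them nevertheless.

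## 3. A Direct Convergence Proof for Separable Programming

Following KM, call a triple $(a,m,b)$ <u>admissible</u> if $\ell\le a\le m\le b\le u$, with $a_i<m_i$ whenever $\ell_i<m_i$, and $m_i<b_i$ whenever $m_i<u_i$. Put $\hat f_i(m_i)=f_i(m_i)$, and for every other $s\in[\ell_i,u_i]$ put

$$\hat f_i(s)=f_i(m_i)+\frac{f_i(p)-f_i(m_i)}{p-m_i}\,(s-m_i),\qquad 
p=\begin{cases}a_i&\text{if } s<m_i,\\ b_i&\text{if } s>m_i.\end{cases}$$

With $\hat f(x)=\sum_i\hat f_i(x_i)$, the approximating problem $P(a,m,b)$ is

$$\min_x\ \hat f(x)\qquad\text{s.t.}\quad x\in S\cap[a,b].$$

If $m\in S$, this problem has an optimal solution, because $\hat f$ is continuous and the feasible set is compact and contains $m$.

A secant line of a convex function lies on or above the graph between its two interpolation points, and on or below it elsewhere. Hence

$$\hat f_i\ge f_i\ \text{ on }[a_i,b_i],\qquad \hat f_i\le f_i\ \text{ on the rest of }[\ell_i,u_i]. \tag{3.1}$$

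By its definition, $\hat f$ is affine along each segment that starts at $m$:

$$\hat f((1-t)m+tx)=(1-t)f(m)+t\hat f(x)\qquad(x\in[\ell,u],\ 0\le t\le1). \tag{3.2}$$

Fix an optimal solution $y$ of (1.1). The graph of $f_i$ lies on or below the chords (one or two) that join the point $(y_i,f_i(y_i))$ to the ends of the graph. Let $K>0$ bound the absolute slopes of these finitely many chords. Then

$$f_i(s)\le f_i(y_i)+K|s-y_i|\qquad(s\in[\ell_i,u_i],\ i=1,\dots,n). \tag{3.3}$$

**Lemma 3.1:** Let $(a,m,b)$ be admissible with $m\in S$, and let $t\in[0,1]$ be such that $(1-t)m+ty\in[a,b]$. Then the optimal value $\omega$ of $P(a,m,b)$ satisfies

$$\omega\le(1-t)f(m)+t\,\big(z^{**}+K\|b-a\|_1\big).$$

**Proof:** If $y_i\notin[a_i,b_i]$, then $\hat f_i(y_i)\le f_i(y_i)$ by (3.1). If $y_i\in[a_i,b_i]$, then $\hat f_i(y_i)$ is a convex combination of values of $f_i$ on $[a_i,b_i]$, and by (3.3) each of these is at most $f_i(y_i)+K(b_i-a_i)$. Summing over $i$ gives

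$$\hat f(y)\le z^{**}+K\|b-a\|_1.$$

Since $S$ is convex, $(1-t)m+ty$ is feasible for $P(a,m,b)$. Now apply (3.2) with $x=y$. ▲

The basic algorithm of KM is as follows.

**Algorithm 1:**

(a) Fix $\alpha\in(0,1)$ and $x^0\in S$. At iteration $j=0,1,\dots$, put $m=x^j$.

(b) (Contraction search.) For $\lambda\in\Lambda\equiv\{\alpha,\alpha^2,\dots\}$, let $\omega(\lambda)$ be the optimal value of the problem $P(a,m,b)$ for the admissible triple given by
$$a=(1-\lambda)m+\lambda\ell,\qquad b=(1-\lambda)m+\lambda u.$$

(c) If $m$ solves all of these problems, stop.

(d) Otherwise choose $\bar\alpha\in\Lambda$ minimizing $\omega$, and let $x^{j+1}$ be any optimal solution of the corresponding problem.

(The minimum in (d) is attained, and the algorithm stops exactly at optimal points. These facts are not needed for the theorem and are verified in Lemma A.1.)

**Theorem 3.1** (KM Theorem 3.3)**:** Let $\{x^j\}$ be an infinite sequence produced by Algorithm 1 for problem (1.1). Then $f(x^j)$ decreases strictly and converges to $z^{**}$, and every accumulation point of $\{x^j\}$ solves (1.1).

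**Proof:** By (3.1) and step (d),

$$f(x^{j+1})\le\omega(\bar\alpha)\le\omega(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

The algorithm did not stop at $x^j$, so some $\omega(\lambda)$ is less than $\hat f(x^j)=f(x^j)$. Thus the errors $\Delta_j\equiv f(x^j)-z^{**}$ decrease strictly to a limit $\Delta\ge0$.

The box in step (b) contains $(1-\lambda)m+\lambda y$ and has $b-a=\lambda(u-\ell)$. Put $M\equiv K\|u-\ell\|_1$. Lemma 3.1 with $t=\lambda$ gives

$$\Delta_{j+1}\le(1-\lambda)\Delta_j+M\lambda^2\qquad(j\ge0,\ \lambda\in\Lambda). \tag{3.4}$$

Letting $j\to\infty$ with $\lambda$ fixed yields $\Delta\le M\lambda$. This holds for every $\lambda\in\Lambda$, so $\Delta=0$. The last assertion follows because $S$ is closed and $f$ is continuous. ▲

The essential choice in this proof is the point at which the approximation error is measured. The largest error over the box can be of order $\lambda$. For example, if $f(s)=|s|$ on $S=[\ell,u]=[-1,1]$ and $m=-\lambda/(2-\lambda)$, then $b=-m$ and $\hat f(0)-f(0)>\lambda/2$. A term of that order in (3.4) would be too large to force $\Delta=0$. We measure the error at $y$ instead. There it is also at most of order $\lambda$, but (3.2) multiplies it by a second factor of $\lambda$.

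Note also that (3.3) is only an upper bound at one fixed point. It holds for non-Lipschitz terms such as $x_i\log x_i$ on $[0,1]$, which occur in the test problems of KM.

## 4. Extensions to Fixed Steps and Convergence Rates

KM also prove convergence for a variant that uses different boxes and may end the search early.

**Algorithm 2:** Fix in addition a vector $\delta>0$ and a tolerance $\mu>0$, and make two changes in Algorithm 1.

(b′) Use the bounds $a_i=\max\{\ell_i,\,m_i-\lambda\delta_i\}$ and $b_i=\min\{u_i,\,m_i+\lambda\delta_i\}$.

(d′) If some $\lambda\in\Lambda$ satisfies $\omega(\lambda)\le f(m)-\mu$, take the largest such $\lambda$ as $\bar\alpha$. If none does, choose $\bar\alpha$ as in (d).

**Theorem 4.1:** The conclusions of Theorem 3.1 hold for every infinite sequence produced by Algorithm 2 for problem (1.1).

**Proof:** See Appendix. ▲

Inequality (3.4) also yields a rate, which is not given in KM.

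**Theorem 4.2:** Every infinite sequence produced by Algorithm 1 for problem (1.1) satisfies

$$f(x^j)-z^{**}\le\frac{4M}{\alpha j+4}\qquad(j=0,1,\dots),$$

where $M=K\|u-\ell\|_1$ and $K$ is the constant in (3.3).

**Proof:** See Appendix. ▲

## 5. Directions for Further Research

Theorem 4.2 counts complete contraction searches rather than individual subproblems, and its constant is defined through an optimal solution. It would be useful to have a computable bound on the number of subproblems needed by a practical search rule. We also leave open whether the order $1/j$ is sharp for Algorithm 1, particularly when $S$ is polyhedral.

## Appendix

Nothing in this Appendix is used in the proof of Theorem 3.1.

**Proof of Theorem 4.1:** Let $c=\min\{1,\ \min_i\delta_i/(u_i-\ell_i)\}>0$. For $m\in S$ and $\lambda\in\Lambda$, the point $m+c\lambda(y-m)$ lies in $[\ell,u]$ and differs from $m$ by at most $\lambda\delta_i$ in coordinate $i$. It therefore lies in the box of step (b′). The triple of that step is admissible and has $\|b-a\|_1\le2\lambda\|\delta\|_1$. With $N=2K\|\delta\|_1$, Lemma 3.1 gives

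$$\omega(\lambda)\le(1-c\lambda)f(m)+c\lambda\,(z^{**}+N\lambda). \tag{A.1}$$

In both cases of (d′) we have $f(x^{j+1})\le\omega(\bar\alpha)<f(x^j)$, so $\Delta_j=f(x^j)-z^{**}$ decreases strictly to some $\Delta\ge0$. The first case lowers $f$ by at least $\mu$ and hence occurs only finitely often. Thus $\bar\alpha$ minimizes $\omega$ for all large $j$, and for these $j$ inequality (A.1) gives

$$\Delta_{j+1}\le(1-c\lambda)\Delta_j+cN\lambda^2\qquad(\lambda\in\Lambda).$$

In the limit, $\Delta\le N\lambda$ for all $\lambda\in\Lambda$, so $\Delta=0$. Accumulation points are optimal as before. ▲

**Proof of Theorem 4.2:** Strict decrease gives $\Delta_j>0$, and summing (3.3) over $i$ gives $\Delta_j\le M$. Let $\lambda$ be the largest element of $\Lambda$ not exceeding $\Delta_j/(2M)$. The number $\lambda/\alpha$ is either $1$ or a larger element of $\Lambda$, so $\lambda>\alpha\Delta_j/(2M)$. By (3.4),

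$$\Delta_j-\Delta_{j+1}\ge\lambda(\Delta_j-M\lambda)\ge\frac{\lambda\Delta_j}{2}\ge\frac{\alpha\Delta_j^2}{4M}.$$

Dividing by $\Delta_j\Delta_{j+1}\le\Delta_j^2$ gives $1/\Delta_{j+1}-1/\Delta_j\ge\alpha/(4M)$. Since $1/\Delta_0\ge1/M$, it follows that $1/\Delta_j\ge(\alpha j+4)/(4M)$. ▲

Finally, we check that both algorithms are well defined and stop correctly.

**Lemma A.1:** Either algorithm stops at $m\in S$ if and only if $m$ solves (1.1). If it does not stop, then $\omega$ attains its minimum over $\Lambda$.

**Proof:** By Lemma 3.1, inequality (A.1) also holds for Algorithm 1, with $c=1$ and $N=M$. If the algorithm stops, then $\omega(\lambda)=f(m)$ for all $\lambda\in\Lambda$. Hence (A.1) gives $f(m)\le z^{**}+N\lambda$ for all such $\lambda$, and $m$ is optimal. Conversely, if $m$ is optimal, then (3.1) gives $\hat f\ge f\ge f(m)=\hat f(m)$ on each set $S\cap[a,b]$, so the algorithm stops.

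By (3.1) we have $\min_{[a,b]}f\le\omega(\lambda)\le f(m)$. The boxes shrink to $m$ as $\lambda\to0$, so $\omega(\alpha^k)\to f(m)$. If the algorithm does not stop, some term of this sequence lies below its limit, and the sequence therefore has a least term. ▲
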